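\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Free}{\mathsf{Free}}

\begin{document}

\title{\huge Computing the Baranyai Resolution of\\ Subset Selection in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider locally private estimation of a distribution on $v$ symbols with shared randomness. Nam, Park, and Lee showed that a resolution of subset selection given by Baranyai's theorem attains the exactly optimal privacy-utility trade-off with the least communication among resolutions of block design schemes. The general method for finding this resolution processes all $\binom vk$ subsets of size $k$, which takes exponential time at every fixed privacy level.

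We show that a Baranyai resolution can be evaluated in time polynomial in $v$, with an absolute exponent, whenever $\min\{k,v-k\}\ge C_0\log v$ for an absolute constant $C_0$. A randomized polynomial-time setup produces a short key. With high probability, the key defines an exact resolution of all $k$-subsets, and the class of any given subset is computed from the key deterministically. There is no restriction on $\gcd(v,k)$ or on the size of a class. When $k$ divides $v$, this gives polynomial-size circuits for a 1-factorization of the complete $k$-uniform hypergraph. Such circuits have been used as an unproved assumption in the complexity theory of total search problems.
\end{abstract}

\section{Introduction}
Under local differential privacy (LDP), each client randomizes its data before a server sees it. For estimating a distribution on $v$ symbols, the optimal privacy-utility trade-off (PUT) is attained exactly by subset selection (SS) \cite{YB18,YB19}, in which a client reports a random subset of size $k\approx v/(e^\epsilon+1)$. Such a report is long. Shorter reports have been obtained from block designs \cite{PNL}, from weighted families of subsets \cite{Pan}, and from shared randomness \cite{Shah,NPL,NTL}.

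Nam, Park, and Lee \cite{NPL} observed that a report of SS can be split into two parts without any loss. Partition the $k$-subsets into classes, each of which covers all symbols equally often. The class of the report is then independent of the data and can be shared in advance, so only the position within the class has to be sent. By Baranyai's theorem \cite{Bar}, all classes can have the smallest possible size $v/\gcd(v,k)$. The drawback, stressed in \cite{NPL}, is that this resolution comes from a recursive network flow computation. Its running time is polynomial in $\binom vk$. The explicit substitutes in \cite{NPL} either use more communication or apply to special parameters only.

The same difficulty is an old one in combinatorics. Direct constructions of Baranyai partitions are classical for $k=2$ and $k=3$ \cite{Pel,Beth}. Chee et al.\ \cite{Chee} studied the generation of individual classes and gave constructions for $k=4$. A recent preprint \cite{Orbit} covers $k=4$ for all $v$ divisible by $4$, and treats prime $k$ by lifting the solution of a finite problem that depends on $k$. These works concern fixed $k$, where the whole partition has polynomial size. For $k$ proportional to $v$, Bourneuf et al.\ \cite[Assumption 4.18]{BFHRS} postulated an efficient circuit that maps a subset to the index of its class, and called this the efficient Baranyai assumption. To our knowledge, no such circuit has been published even for $v=3k$.

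In this paper, we construct Baranyai resolutions that can be evaluated in time $v^{O(1)}$ for all $C_0\log v\le k\le v-C_0\log v$. For SS, this covers every privacy budget up to $\ln v-\ln\ln v-O(1)$. The setup is randomized, but the resulting partition is exact.

There are two obstacles. First, a class must be recoverable from each of its members. We achieve this with a random tree of coordinate systems, tuned so that the search from any one subset is a critical branching process. This resembles sequential decoding of random tree codes \cite{Woz}. Second, a class may have as many as $v$ members, while a random greedy matching can be simulated in polynomial time only for small edges. We cut a class into pairs and triples, each of which can be re-chosen in polynomially many ways without affecting the others. The resulting matching problem has edges of size at most four.

The passage from an approximate partition to an exact one follows the absorption method \cite{RRS,Kee,GKLO}, in particular the use of a reserve with absorbers in \cite{DP}. Our signed identities are in the spirit of integral designs \cite{GJ}, and the removal of repeated sets in Proposition~\ref{prop:small} is modeled on the exchange gadgets of \cite{Kee,DKP}. We analyze the greedy matching by Spencer's branching process \cite{Spe}, simulate it locally as in \cite{NO,YYI}, and shorten its randomness as in \cite{ARVX}.

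Section~\ref{sec:form} formulates the problem and states the main theorem. Section~\ref{sec:pre} collects probabilistic tools. Sections~\ref{sec:chart} and~\ref{sec:abs} build the components of the resolution, and Section~\ref{sec:res} assembles them. Section~\ref{sec:conc} lists what remains open.

\section{Problem Formulation}\label{sec:form}
\subsection{Notations}
We write $[1:v]=\{1,\dots,v\}$, $\log$ for the binary logarithm, and $\one$ for the all-one vector. A set is identified with its indicator vector, and distances between vectors are $L^1$ distances. For $0<k<v$, let
\begin{equation}
g=\gcd(v,k),\qquad m=v/g,\qquad a=k/g .
\end{equation}
The cyclic shift of $[1:v]$ is $\tau$. The \emph{orbit} of a $k$-set $S$ is $\{\tau^tS:t\in\mathbb Z\}$, and $S$ is \emph{aperiodic} if its orbit has size $v$. An orbit of size $e$ covers every point $ea/m$ times, so $m\mid e$. A list of sets is \emph{proper} if its members are aperiodic and lie in distinct orbits.

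An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $2^{-\Omega(v^2)}$. Thus $2^{O(v\log v)}$ such events hold together w.o.p.

\subsection{System model}
A client holds $x\in[1:v]$. Under SS with parameters $(v,k,\epsilon)$, it reports a $k$-set $S$ with probability proportional to $e^\epsilon$ if $x\in S$, and to $1$ otherwise. The optimal PUT is attained for a size $k^*$ equal to the floor or ceiling of $v/(e^\epsilon+1)$. We break ties as in \cite{NPL}.

\begin{definition}
A \textbf{class} is a family of $m$ distinct $k$-sets that covers every point exactly $a$ times. A \textbf{Baranyai resolution} is a partition of all $k$-subsets of $[1:v]$ into classes.
\end{definition}

In the scheme of \cite{NPL}, the shared randomness $U$ is a uniformly random class $\{S_1,\dots,S_m\}$ of a Baranyai resolution. The client sends $j\in[1:m]$ with probability
\begin{equation}\label{eq:mech}
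\frac{1+(e^\epsilon-1)S_j(x)}{m+a(e^\epsilon-1)},
\end{equation}
and the server treats $S_j$ as a report of SS. To run this scheme, it suffices to compute the class of a given set.

\begin{theorem}\label{thm:main}
There are an absolute constant $C_0$, a randomized algorithm $\mathsf{Setup}$, and a deterministic algorithm $\mathsf{Class}$, both running in time $v^{O(1)}$ with an absolute exponent, such that the following holds. If $\min\{k,v-k\}\ge C_0\log v$, then with probability at least $1-1/v$ the key $\kappa=\mathsf{Setup}(v,k)$ determines a Baranyai resolution in which, for every $k$-set $S$, the class of $S$ is $\mathsf{Class}(\kappa,S)$.
\end{theorem}

\begin{remark}
For the remaining values of $k$, Baranyai's algorithm takes time $v^{O(\min\{k,v-k\})}$. Hence time $v^{O(\log v)}$ suffices for all $(v,k)$.
\end{remark}

By complementation we assume $k\le v/2$. If $m=2$, the classes are complementary pairs. From now on $m\ge3$, so that $a\le(m-1)/2$. Taking $C_0$ large ensures that $v$ is large.

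\section{Preliminaries}\label{sec:pre}
\subsection{Concentration}
We use the Chernoff bound in the following form. Let $0<\eta\le1\le M$. A sum of independent variables in $[0,\delta]$ with mean at most $M$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2/(3M\delta))$. We also need a version for weak dependence.

\begin{lemma}\label{lem:dep}
Let each $Y_i\in[0,2]$ be a function of a subset of a family of independent coins. Call $i,j$ adjacent if their subsets meet. Let $\mu$ be a distribution on the indices under which every neighborhood has mass at most $\delta\le\eta^2/v^3$. Then $\sum_i\mu_iY_i$ is within $\eta$ of its mean w.o.p.
\end{lemma}
\begin{IEEEproof}
Let $s=v^2$, and expand the central moment of order $2s$ as an average over $2s$ independent samples from $\mu$. A term vanishes if some sample is adjacent to no other. A graph on $2s$ vertices without isolated vertices has a dominating set of size $s$, so the other terms have mass at most $\binom{2s}{s}(s\delta)^s$. The moment is therefore at most $(16s\delta)^s$, and Markov's inequality applies.
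\end{IEEEproof}

\subsection{Local computation}
In a hypergraph with weighted edges, the degree of a vertex and the codegree of a pair are the total weights of the edges containing them. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:match}
There is an absolute constant $C_1$ with the following property. Let $0<\zeta<1/2$ and $\eta\le(\zeta/v)^{C_1}$. Suppose that all edges of a weighted hypergraph have size at most $4$, all degrees are within $\eta$ of $1$, and all codegrees are at most $\eta$. Then independent coins on the edges define a matching such that:
\begin{enumerate}
\item whether an edge is in the matching is decided by inspecting the edges at $\zeta^{-O(1)}$ vertices;
\item for each fixed measure on the vertices with total mass at most $1$ and atoms at most $\eta$, the uncovered vertices have mass at most $2\zeta$ w.o.p.
\end{enumerate}
\end{lemma}

We first allow $\mathsf{Class}$ to read a table of independent random bits, indexed by strings of polynomial length. Real-valued random choices are made with polynomially many bits of precision, which changes the probabilities below by at most $2^{-v^2}$.

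\begin{lemma}\label{lem:key}
Suppose that a polynomial-time algorithm with such a table w.o.p.\ computes a partition of all $k$-sets, or of all aperiodic $k$-sets, into classes. Then the table can be replaced by a random key of polynomial length, and the conclusion still holds w.o.p.
\end{lemma}
\begin{IEEEproof}
Let $t$ bound the running time. The outputs form the required partition if and only if, for every $S$ in the family, the output is a class within the family that contains $S$ and is also returned by its other members. For one $S$, this is checked by at most $(m+1)t$ adaptive queries. The probability of failure at $S$ is thus unchanged if the bits are only $(m+1)t$-wise independent. A random polynomial of degree less than $(m+1)t$ over a large binary field supplies such bits. A union bound over $S$ finishes the proof.
\end{IEEEproof}

\section{Charts and Slots}\label{sec:chart}
\subsection{A searchable family of classes}
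Let $\Omega=[1:g]\times\mathbb Z_m$, viewed as $g$ rows, and let $\rho(i,j)=(i,j+1)$. Let $B$ consist of the subsets of $\Omega$ with $a$ points in each row. For $w\in B$, the sets $w,\rho w,\dots,\rho^{m-1}w$ form a class on $\Omega$. A \textbf{chart} is a bijection $\pi:\Omega\to[1:v]$. It \emph{fits} $S$ if $\pi^{-1}S\in B$.

\begin{lemma}\label{lem:atlas}
There is a random multiset of charts, called an \textbf{atlas}, such that:
\begin{enumerate}
\item all charts have the same expected multiplicity, and the expected number that fit a given $k$-set is $1$;
\item at most $Z_S$ charts fit $S$, and they can be listed in time $v^{O(1)}Z_S$, where $\Pr(Z_S>z)\le2v\,e^{-z/(4v^2)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We build a random tree in which a node at depth $i$ specifies the images of the first $i$ rows. Let $p_i$ be the probability that a random $m$-subset of $v-im$ points contains exactly $a$ out of $k-ia$ marked points. The value $a$ is a mode of this hypergeometric distribution, so $p_i\ge1/(m+1)$.

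A node at depth $i<g$ draws $m+1$ independent uniformly random ordered $m$-tuples of distinct unused points. It keeps each as a child with probability $1/((m+1)p_i)$. The atlas consists of the nodes at depth $g$. Its distribution is invariant under permutations of $[1:v]$.

Let $Z_i$ count the nodes at depth $i$ all of whose rows contain $a$ points of $S$. This is a branching process with offspring distribution $\mathrm{Bin}(m+1,1/(m+1))$. Hence $\mathbb EZ_g=1$, and
\begin{equation}
\mathbb Ee^{\theta Z_{i+1}}\le\mathbb Ee^{(\theta+\theta^2)Z_i},\qquad 0\le\theta\le1 .
\end{equation}
Starting from $\theta=1/(4v)$, the first $v$ iterates of $\theta\mapsto\theta+\theta^2$ are at most $1/(2v)$. Thus $\mathbb Ee^{Z_i/(4v)}\le2$. Search the tree through these nodes only, and let $Z_S=\sum_iZ_i$.
\end{IEEEproof}

\subsection{Re-choosing part of a class}
\begin{example}
Suppose that a row of $w$ reads $010$ at three consecutive positions. At the last two of them, $w$ reads $10$ and $\rho w$ reads $01$. Exchanging these two patterns changes neither the sizes of the two sets nor their sum. Each set sees one of its points move by one step.
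\end{example}

Cut each row into $\lfloor m/3\rfloor$ disjoint \emph{windows} of three consecutive positions. A window is \emph{single} if it contains exactly one point of $w$. Fix a sequence $\mathcal H$ of at most $v+1$ row-preserving permutations of $\Omega$ that leads from the identity to $\rho$ by transpositions. For an integer $\ell=\Theta(\log v)$, let $W_\ell$ consist of the $w\in B$ such that:
\begin{itemize}
\item[(W1)] there are at least $2\ell$ single windows, and the points $c_1,\dots,c_{2\ell}$ of $w$ in the first $2\ell$ of them are in the middle of their windows;
\item[(W2)] $|\rho^jw\setminus w|\ge k/5$ for all $j\ne0$ in $\mathbb Z_m$;
\item[(W3)] $|h\rho^jw\setminus w|\le4(v-k)/5$ for all $h\in\mathcal H$ and all $j$.
\end{itemize}
The constant $C_0$ will be chosen last, so $k/\ell$ exceeds any constant we need.

\begin{lemma}\label{lem:W}
$|W_\ell|\ge9^{-\ell}|B|/2$.
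\end{lemma}
\begin{IEEEproof}
Let $w$ be uniform in $B$. A given point of $w$ lies in a window with probability at least $3/5$, and is then alone in it with probability at least $1/4$. So the mean number of single windows is at least $3k/20$. The quantities in (W2) and (W3) have means at least $k/2$ and at most $(v-k)/2$, respectively.

All these quantities change by $O(1)$ when one point moves. Expose the $k$ points one at a time and apply Azuma's inequality. With probability at least $1/2$, all of them are within $k/20$ of their means. Now center the points in the first $2\ell$ single windows. This map is at most $9^\ell$-to-one and has its values in $W_\ell$.
\end{IEEEproof}

Fix $w\in W_\ell$. A \emph{group} of size $c\le3$ is a tuple $(\rho^jw,\dots,\rho^{j+c-1}w)$, and its \emph{vector} is the sum of its members. Let $c\in\{2,3\}$ and $b\in\{0,1\}^\ell$. For every $i$ with $b_i=1$, exchange $\rho^jc_i$ and $\rho^{j+1}c_i$ between the first two members. If $c=3$, also exchange $\rho^{j+1}c_{\ell+i}$ and $\rho^{j+2}c_{\ell+i}$ between the last two. The $2^\ell$ resulting tuples have the same vector. We call the vector, with this list of \textbf{options}, a \textbf{slot}.

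We also make a slot out of any integer vector with entries in $[0,c]$ and total $ck$ at bounded distance from the vector of a group. First change memberships in the group where the two vectors differ. Then restore the sizes by moving points between members, which (W2) permits. This touches $O(1)$ points and is done by a fixed rule on $\Omega$. Define the options as before, omitting exchanges that involve a touched point. In either case,
\begin{equation}\label{eq:spread}
\text{a set occurs in $O(1)$ of the $2^\ell$ options of a slot.}
\end{equation}
Slots are carried along by permutations and charts.

\begin{definition}
An \textbf{outline} is a list of integer vectors with sum $a\one$, together with sizes that sum to $m$, such that a vector of size $c$ has entries in $[0,c]$ and total $ck$.
\end{definition}

A partition of the class of $w$ into groups gives an outline. If the vectors of an outline are slots, then any choice of one option per slot gives a class, provided that the chosen sets are distinct.

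\subsection{Generic position}
We write $\delta_\ell$ for any bound of the form $v^{O(1)}2^{-\Omega(\ell)}$ whose constants do not depend on $\ell$. Two $k$-sets $A_0,A$ are \emph{separated} if $\ell/4\le|A\setminus A_0|\le v-k-\ell/4$.

\begin{lemma}\label{lem:gen}
Let $A_0,A,A'\subset\Omega$ be $k$-sets with $A_0,A$ separated. Let $\pi$ be uniform subject to $\pi A_0=S$. For every set $T$ and every fixed-point-free permutation $\theta$ of $[1:v]$,
\begin{equation}
\Pr(\pi A=T)\le\delta_\ell,\qquad\Pr(\pi A'=\theta\pi A)\le\delta_\ell .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The set $\pi A\setminus S$ is uniform among at least $2^{\ell/4}$ sets, which gives the first bound.

Label each point by its membership in $\pi A$ and $\pi A'$. The labels are arranged uniformly inside $S$ and outside $S$, with prescribed counts. They can be generated independently, with the corresponding frequencies, and conditioned on an event of probability at least $(v+1)^{-8}$. Choose at least $(v-k)/3$ disjoint pairs $\{y,\theta y\}$ with $y\notin S$. For independent labels, each pair violates the equivalence $y\in\pi A\Leftrightarrow\theta y\in\pi A'$ with probability at least $\ell/(4(v-k))$. The second probability is thus at most $(v+1)^8e^{-\ell/12}$.
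\end{IEEEproof}

We apply the lemma with $\theta$ conjugate to a nontrivial power of $\tau$. The case $A'=A$ bounds the probability that a set is periodic. The case $A'\ne A$ bounds the probability that two sets share an orbit.

\section{Absorbers}\label{sec:abs}
\begin{definition}
An \textbf{absorber} for an orbit $O$ is a family of classes whose sets form a proper list disjoint from $O$, and whose sets together with $O$ can also be partitioned into classes.
\end{definition}

Consider the orbits of the sets of an absorber. They are partitioned into classes by the $v$ translates of the absorber. To include $O$, we repartition the untranslated copy. We call this \emph{switching on} the absorber.

\subsection{A signed identity}
Fix a sequence $\Gamma$ of at most $v^2$ permutations of $[1:v]$ that contains all powers of $\tau$, and in which consecutive terms differ by a transposition.

We next fix the \emph{groupings} of a class. If $m<12$, the only grouping is into singletons. If $m\ge12$, write $m=2p+3q$ with $p\ge3$ and $q\ge1$. Take one partition into $p$ pairs and $q$ triples, one into $p-3$ pairs and $q+2$ triples, and all their rotations.

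Let $\pi$ be a chart and $w\in W_\ell$. We call $\pi w$ the \emph{root} of $(\pi,w)$. The \emph{trail} of $(\pi,w)$ consists of the images under $\sigma\pi h$ of the outlines of these groupings, for $\sigma\in\Gamma$ and $h\in\mathcal H$. Let $\mathcal N_d$ list, for each choice of $\sigma$, $h$ and grouping, all outlines with the same sizes within total distance $d$ of the corresponding trail outline. For constant $d$, this list has length $v^{O(1)}$, independently of $\ell$.

We work in the free abelian group with one generator $[V]$ for each vector $V$. An outline stands for the sum of the generators of its vectors.

\begin{proposition}\label{prop:id}
Let the orbit of $S=\pi w$ have size $e$. If $m<12$, let $E=\sum_{t<e}[\tau^tS]$. If $m\ge12$, let $V_1,V_2,\dots$ be the vectors of a partition of $\rho w,\dots,\rho^{m-1}w$ into pairs and triples, and let $E=\sum_{t<e}\sum_i[\tau^t\pi V_i]$.

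For an absolute constant $d$, the element $E$ is an integer combination of the outlines in $\mathcal N_d$. The combination can be computed in polynomial time. Its coefficients are bounded by some $n_1=v^{O(1)}$ that does not depend on $\ell$.
\end{proposition}
\begin{IEEEproof}
An integer vector of size $c$ is \emph{admissible} if it has total $ck$ and entries in $[0,\min\{a,c\}]$. It is \emph{near} if it is at bounded distance from a trail vector of size $c$. Only finitely many bounds occur, and $d$ is chosen after them. A \emph{move} $D_{yz}$ is the vector with $-1$ at $y$ and $+1$ at $z\ne y$. We write $\equiv$ for equality modulo the outlines in $\mathcal N_d$.

We may adjust a trail outline by transferring boundedly many units between its vectors at prescribed points, within the bounds on the entries. The totals can then be restored by transfers at other points, because of (W2).

\emph{Step 1: Squares vanish.} Let $D,D'$ be moves such that $V$, $V+D$, $V+D'$ and $V+D+D'$ are admissible and near. We claim that
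\begin{equation}\label{eq:square}
[V]-[V+D]-[V+D']+[V+D+D']\equiv0 .
\end{equation}
Since $0\le a-V(y)\le m-c$ at every point $y$, we can adjust a trail outline so that it contains $V$. It has at least two other vectors $V',V''$.

At a point $y$, the vectors other than $V$ hold $a-V(y)$ units. This is at least the number of the two moves that increase $V(y)$. They have room for $m-c-a+V(y)\ge V(y)$ more units. This is at least the number of the two moves that decrease $V(y)$. Hence a further adjustment makes $V'-D$ and $V''-D'$ obey their bounds.

Apply the changes $(V,V')\mapsto(V+D,V'-D)$ and $(V,V'')\mapsto(V+D',V''-D')$ in all four combinations. The alternating sum of the four outlines is the left side of \eqref{eq:square}.

\emph{Step 2: The generators are affine along the trail.} The trail vectors of size $c$ are connected by steps of distance at most $6$. To see this, vary $\sigma$ or $h$, and note that the last term of $\mathcal H$ sends each group to the next one.

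Fix $y\ne z$, and consider the near vectors $V$ for which $V$ and $V+D_{yz}$ are admissible. Every trail vector is within two moves of such a vector. Two of them at bounded distance are joined by a coordinatewise monotone sequence of moves, along which both conditions persist. By \eqref{eq:square}, the difference $[V+D_{yz}]-[V]$ is congruent to an element $\nabla_c(y,z)$ that does not depend on $V$.

Telescoping gives $\nabla_c(y,z)\equiv-\nabla_c(z,y)$ and $\nabla_c(y,z)+\nabla_c(z,u)\equiv\nabla_c(y,u)$. If $m\ge12$, exchanging a move between a pair and a triple of an adjusted outline gives $\nabla_2\equiv\nabla_3$. So there are a homomorphism $\varphi$ on $\mathbb Z^v$ and elements $\lambda_c$ such that every trail vector of size $c$ satisfies
\begin{equation}
[V]\equiv\lambda_c+\varphi(V).
\end{equation}

\emph{Step 3: The constants cancel.} If $m\ge12$, comparing the two kinds of grouping gives $3\lambda_2\equiv2\lambda_3$. Then $\lambda=\lambda_3-\lambda_2$ satisfies $\lambda_c\equiv c\lambda$. If $m<12$, put $\lambda=\lambda_1$. Any trail outline now gives
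\begin{equation}\label{eq:zero}
m\lambda+\varphi(a\one)\equiv0 .
\end{equation}
The orbit of $S$ has sum $(e/m)a\one$. Hence $E$ is congruent to the left side of \eqref{eq:zero} multiplied by the integer $e/m$ if $m<12$, and by $(m-1)e/m$ if $m\ge12$. Each congruence above is an explicit sum of polynomially many outlines.
\end{IEEEproof}

\subsection{Large classes}
For $m\ge12$, the \textbf{kit} of $(\pi,w)$ consists of $n_1$ copies of each outline in $\mathcal N_d$, with every vector regarded as a separate slot.

\begin{corollary}\label{cor:kit}
Fill each slot of the kit with an option. If the chosen sets form a proper list that avoids the orbit of the root, then they form an absorber for that orbit. The root may be periodic.
\end{corollary}
\begin{IEEEproof}
Options with equal vectors are interchangeable. By Proposition~\ref{prop:id}, the options in the outlines with positive coefficients can be rearranged into the outlines with negative coefficients and the terms of $E$. For each $t$, the terms $[\tau^t\pi V_i]$ complete $\tau^tS$ to a class.
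\end{IEEEproof}

\subsection{Small classes}
For $m<12$, an outline is a class, and repeated sets must be removed from the signed identity directly.

\begin{proposition}\label{prop:small}
Let $m<12$ and let the root be aperiodic. There are an absolute constant $d'$ and a bound $r_0=v^{O(1)}$ for which one can sample, in polynomial time, an absorber for the orbit of the root with fewer than $r_0$ sets and with all classes in $\mathcal N_{d'}$. It meets any given orbit with probability at most $1/(30r_0)$.
\end{proposition}
\begin{IEEEproof}
Take the combination in Proposition~\ref{prop:id}, cancel equal classes of opposite signs, and call the sets in it \emph{old}. Suppose that an old set $S$ lies in a negative class $K'$. Since $E$ has nonnegative coefficients, $S$ also lies in a positive class $K\ne K'$. We remove these two occurrences of $S$. Note that $k>v/12$, so by (W2) any two members of a class differ in $\Omega(v)$ points.

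Choose $T\in K\setminus K'$. Among the $m-1$ members of $K'\setminus\{S\}$, at least $a$ contain a $1/m$ fraction of $T\setminus S$, and at least $m-a$ miss a $1/m$ fraction of $S\setminus T$. Some member $T'$ does both. Put $J=K\setminus\{S,T\}$ and $J'=K'\setminus\{S,T'\}$. For a large constant $n$, we define two random changes on disjoint sets of points.
\begin{enumerate}
\item Choose $n$ points of $S\setminus(T\cup T')$ and $n$ points of $(T\cap T')\setminus S$. Exchange them between $S$ and $T$ in $K$, and between $S$ and $T'$ in $K'$.
\item Choose $n$ points of $S$, and $n$ points outside $S$ that are covered by both $J$ and $J'$. Exchange them between $S$ and members of $J$ in $K$, and between $S$ and members of $J'$ in $K'$. Restore the sizes within $J$ and within $J'$. If $m\ge4$, also make $n$ random exchanges between each two consecutive members of $J$, and independently in $J'$.
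\end{enumerate}
The second change has $\Omega(v)$ choices for each point. Indeed, a point of $S$ is missed by $m-a\ge2$ members of each class. If $a\ge2$, every point outside $S$ is eligible. If $a=1$, the eligible points number $v-3k+|T\cap T'|=\Omega(v)$.

Let superscripts indicate the changes applied. Replace $K-K'$ by
\begin{equation}
(K^1+K^2-K^{12})-(K'^1+K'^2-K'^{12}).
\end{equation}
The sum is still $E$. The two occurrences of $S$ disappear, and the other members of $K$ and $K'$ keep one occurrence with the same sign. Each new set occurs once with each sign.

We require the new sets to be proper and to avoid the orbits of all earlier sets. Given the other choices, each new set is a fixed vector plus a random vector $D$ with $2n$ nonzero entries, and each value of $D$ has probability $O(v^{-2n})$. So a new set lies in a given orbit with probability $O(v^{1-2n})$. This also handles two new sets when some random choice affects only one of them.

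Otherwise, a coincidence or a periodicity prescribes $(\tau^t\pm1)D$ for some $t$. For $t\ne0$, two solutions differ by a vector with $\tau^t$-invariant support, so there are $O(v^n)$ solutions. For $t=0$, either $D$ is determined or both sets receive the same change. The latter occurs only for $T,T'$ and, when $m=3$, for the third members of $K,K'$. These pairs are distinct because $T\ne T'$. Thus, for large $n$, the requirement holds with probability at least $1/2$, and we condition on it.

Each operation removes one negative occurrence of an old set. So the final number of sets is less than some $r_0=v^{O(1)}$ that does not depend on $n$. Each new class has fewer old members than its parent. It is therefore at most $m$ operations away from an original class, which bounds $d'$.

At the end, the negative classes partition the new sets, and the positive classes partition the new sets together with the orbit of the root. The last assertion follows by taking $n$ large.
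\end{IEEEproof}

\section{Resolution of the Subset-Selection Scheme}\label{sec:res}
The construction has three stages. The first sets aside a reserve of orbits, each with its own absorber. The second covers almost all other orbits. The third finishes the cover using the reserve, after which the unused reserve is absorbed.

\subsection{Sampling from atlases}
Each stage uses a value of $\ell$ and $P$ fresh independent atlases. An \emph{item} is a pair $(\pi,w)$ with $\pi$ in one of these atlases and $w\in W_\ell$. It has weight $\omega=|B|/(P|W_\ell|)$. The ratio $|W_\ell|/|B|$ can be estimated by sampling to any inverse polynomial relative error, and we include this error in the terms $O(\eta)$ below.

The sets attached to an item are its root and sets of the form $\sigma\pi A$. Here $\sigma\in\Gamma$, and $A$ is at bounded distance from some $h\rho^jw'$, where $w'$ arises from $w$ by moving some $c_i$ within their windows. We use three facts.

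\emph{Listing.} W.o.p., for every set $T$, the items to which $T$ is attached can be listed in polynomial time. Guess $\sigma$ and the bounded correction. The resulting set $\pi h\rho^jw'$ is fitted by $\pi$, because $h$ and $\rho$ preserve rows. List the possible $\pi$ by Lemma~\ref{lem:atlas}, guess $h$ and $j$, and recover $w$ by centering.

\emph{Averaging.} Let $A$ be a $k$-set that depends on $w$ and on private coins, but not on $\pi$. By Lemma~\ref{lem:atlas}, the items with $\sigma\pi A=T$ have expected total weight $1$. In this expectation, $w$ and the coins keep their distributions, and $\pi$ is uniform subject to $\sigma\pi A=T$. Moreover, let $f\le v^{O(1)}$ be a nonnegative function that vanishes unless $T$ is attached to the item. If $P$ is a large enough power of $v$, then $\sum\omega f$ is w.o.p.\ within any prescribed inverse polynomial of its mean. This is the Chernoff bound over the atlases, together with Lemma~\ref{lem:W}, after truncating the variables $Z_S$ at $v^5$.

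\emph{Separation.} By (W2) and (W3), sets in different positions of one outline are separated, whatever options are used. Now let $A_0$ be $w$, or any set in an option of the outline. The members of a uniformly random option of any of its slots are separated from $A_0$ except with probability $2^{-\Omega(\ell)}$. The upper bound follows from (W3). For the lower bound, each of the $\ell-O(1)$ independent exchanges contributes on average at least one point to the symmetric difference with $A_0$. Lemma~\ref{lem:gen} therefore applies when we condition on the image of $A_0$.

\subsection{Parameters}
For $m\ge12$, let $r_0=r$ exceed the number of sets in any filled kit. For $m<12$, take $r_0\ge m$ from Proposition~\ref{prop:small}, and let $r\ge r_0$ exceed the number of sets in $\mathcal N_{d'}$, counted with multiplicity. These bounds do not depend on $\ell$. Put
\begin{equation}
\beta=\frac1{12r_0},\qquad\xi=\frac1{32}\Big(\frac\beta{2r}\Big)^3,\qquad\zeta=\frac{\xi}{rv^5},
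\end{equation}
and $\eta=(\zeta/v)^{C_1+1}$. We then choose, in this order, $\ell_1$ and $P$ for the first stage, $\ell_2$ and $P$ for the other stages, and $C_0$. Each is sufficiently large in terms of the earlier ones. Both $\ell_i$ are $O(\log v)$, each $P$ is $v^{O(1)}$, and all constants are absolute.

\subsection{First stage: the reserve}
Attach a list of classes to each item. If $m\ge12$, it is the kit, filled with independent uniform options. If $m<12$, it is $\mathcal N_{d'}$.

Suppose that the root is aperiodic. If $m<12$, Proposition~\ref{prop:small} selects an absorber from the list. If $m\ge12$, the whole list is an absorber except with probability $\delta_{\ell_1}$, conditionally on the root. This follows from Corollary~\ref{cor:kit}, using Lemma~\ref{lem:gen} within a slot and \eqref{eq:spread} for all other coincidences.

An absorber together with its root is one \emph{object}. Every other proper class of the list is a separate object. We view an object as a set of at most $r_0$ orbits. The extra classes are included because every set has the same expected weight $\bar r\le r$ in the full lists with their roots. Dropping improper classes and roots without an absorber removes only a fraction $\delta_{\ell_1}$ of this weight at any aperiodic set.

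Let $q_1=\beta\omega/(vr)$. By averaging, w.o.p.\ the following hold for every aperiodic orbit $O$:
\begin{itemize}
\item $O$ lies in $(2\gamma\pm O(\eta))/q_1$ objects, where $\gamma=\beta\bar r/(2r)$;
\item at least $\beta/(2rq_1)$ of these are absorbers for $O$;
\item any other orbit lies in at most a fraction $1/(10r_0)$ of the absorbers for $O$.
\end{itemize}
Fix the objects, and select each independently with probability $q_1$. Let $s(o)$ be the probability that no other object meeting $o$ is selected. Then $s(o)\ge1-2r_0\beta\ge1/2$, and $s(o)$ can be computed by listing. If $o$ is selected and no other object meeting it is, keep $o$ with probability $1/(2s(o))$.

The kept objects are disjoint, and each object is kept with probability exactly $q_1/2$. Let $R$ be their union, and let the \emph{reserve} $X\subset R$ consist of the root orbits of the kept absorbers. Then
\begin{equation}\label{eq:R}
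\Pr(O\in R)=\gamma\pm O(\eta).
\end{equation}
In particular, evaluating this probability at one orbit gives $\gamma$ accurately enough for later use.

For up to three distinct aperiodic orbits, at least half of the choices of one absorber for each give disjoint objects. Once selected, such objects are all kept with probability at least $(1-6r_0\beta)/8=1/16$. Different choices give disjoint events. Hence
\begin{equation}\label{eq:X}
\Pr(\text{all these orbits lie in }X)\ge\xi .
\end{equation}

The status of an orbit depends only on the coins of the objects that contain it and of the objects that meet these. It shares coins with at most $\Delta=v^{O(1)}$ orbits. We choose $\ell_2$ so large that $\Delta\delta_{\ell_2}$ is smaller than any fixed power of $\eta$ needed below.

\subsection{Second stage: an almost perfect cover}
Call a slot \emph{sound} if at least a fraction $1-\eta$ of its options are proper. Attach to each new item the outline of one fixed partition of its class into pairs and triples. Discard the outline unless all its slots are sound, and otherwise select it with probability $(1-\gamma)\omega/(vm)$.

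Form a hypergraph whose vertices are the slots of the selected outlines and the aperiodic orbits outside $R$. Each proper option $o$ that avoids $R$ gives an edge, consisting of its slot and its orbits. The weight of the edge is $2^{-\ell_2}/p(o)$, where $p(o)\ge1/2$ is the probability that $o$ avoids $R$. At most three kept objects meet $o$, so inclusion-exclusion computes $p(o)$ in polynomial time.

\begin{lemma}\label{lem:reg}
W.o.p., all degrees are $1\pm O(\eta)$ and all codegrees are $O(\eta)$.
\end{lemma}
\begin{IEEEproof}
Over the coins that determine $R$, the degree of a sound slot has mean in $[1-\eta,1]$. By \eqref{eq:spread}, one option shares coins with a fraction $O(v\Delta2^{-\ell_2})$ of the options. Apply Lemma~\ref{lem:dep}, and take a union bound over all possible slots.

Next fix an aperiodic set $S$, and consider the distribution of items and options through $S$ described under averaging. Let $Y=1/p(o)$ if all slots of the outline are sound, $o$ is proper, and the members of $o$ other than $S$ avoid $R$. Otherwise let $Y=0$.

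By separation, Lemma~\ref{lem:gen} and Markov's inequality, the first two conditions fail on mass $O(\eta)$. The other members of $o$ share coins with any given orbit on mass at most $\Delta\delta_{\ell_2}$. When the first two conditions hold and these members share no coins with $S$, we have $\mathbb EY=1/\Pr(S\text{ avoids }R)$. By \eqref{eq:R} and Lemma~\ref{lem:dep}, w.o.p.\ the average of $Y$ is $(1-\gamma)^{-1}\pm O(\eta)$ for every $S$.

Fix such an $R$. An orbit has $v$ sets and an outline has $m$ positions. So every orbit outside $R$ has expected degree $1\pm O(\eta)$, over the new atlases and the selection. Two orbits have expected codegree at most $\delta_{\ell_2}$ by Lemma~\ref{lem:gen}. Averaging gives concentration over the atlases. The Chernoff bound gives concentration over the selection, since one outline contributes $O(mv2^{-\ell_2})$. Finally, a slot and an orbit have codegree $O(v2^{-\ell_2})$ by \eqref{eq:spread}.
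\end{IEEEproof}

Take the matching of Lemma~\ref{lem:match}. Each matched edge fills its slot with its option.

\subsection{Third stage: covering from the reserve}
Call an orbit \emph{unserved} if it is an uncovered vertex of the hypergraph. If $m\ge12$, call every periodic orbit unserved as well.

Attach a \emph{request} to each item of a third family. If $m\ge12$, the request consists of the slots of the kit. If $m<12$, it consists of the slots of a partition of $\pi\rho w,\dots,\pi\rho^{m-1}w$ into pairs and triples. By Lemma~\ref{lem:gen}, Markov's inequality and averaging, w.o.p.\ the requests with any given root and with all slots sound have weight at least $1/2$. Each unserved orbit chooses one of these uniformly, using its lexicographically first set as the root.

A slot is \emph{pending} if it belongs to a chosen request or was left uncovered in the second stage. The \emph{load} of an orbit is the sum, over the pending slots, of the fraction of options that meet it.

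\begin{lemma}\label{lem:load}
W.o.p., every orbit in $X$ has load $O(rv\zeta)$.
\end{lemma}
\begin{IEEEproof}
Give each second-stage slot the fraction of its options that meet a fixed orbit. As in Lemma~\ref{lem:reg}, this measure has total mass at most $2$ w.o.p., and its atoms are $O(v2^{-\ell_2})$. By Lemma~\ref{lem:match}, the uncovered slots contribute $O(\zeta)$.

For requests, fix a set $T$. Let $\mu_T$ be the distribution of the root orbit, given that $T$ occurs in a uniformly random option of a slot of the request. By separation and Lemma~\ref{lem:gen}, after removing mass $\delta_{\ell_2}$ this distribution is supported on aperiodic orbits and has atoms at most $\delta_{\ell_2}$. By Lemma~\ref{lem:match}, w.o.p.\ the unserved orbits have $\mu_T$-mass at most $3\zeta$, for every $T$.

A request has fewer than $r$ positions, and it is chosen with probability at most $2\omega$. By averaging over the third family, the expected contribution of the choices at $T$ is $O(r\zeta)$. The choices are independent and each contributes $O(r2^{-\ell_2})$. Apply the Chernoff bound and sum over the $v$ sets of the orbit.
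\end{IEEEproof}

\begin{lemma}\label{lem:fill}
W.o.p., all pending slots can be filled with proper options from $X$, using no orbit twice. The option of each slot can be computed in polynomial time.
\end{lemma}
\begin{IEEEproof}
Call an option \emph{usable} if it is proper and all its orbits lie in $X$. By \eqref{eq:X} and Lemma~\ref{lem:dep}, w.o.p.\ at least a fraction $\xi/2$ of the options of every possible sound slot are usable.

Each pending slot draws $v^3$ independent uniform usable options. It takes the first one that shares no orbit with any draw of another slot. By Lemma~\ref{lem:load}, the expected number of draws that meet a given orbit is $O(rv^4\zeta/\xi)=O(1/v)$.

Fix a slot. One draw of another slot blocks a fraction $O(v2^{-\ell_2}/\xi)$ of its usable options. These fractions are independent and their sum has mean $O(1/v)$. By the Chernoff bound, w.o.p.\ at most half of the usable options are blocked. The slot then fails with probability at most $2^{-v^3}$. All competing slots can be found by listing.
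\end{IEEEproof}

\subsection{Assembling the resolution}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We take the following classes.
\begin{enumerate}
\item Each kept single class of the first stage, and each filled outline of the second stage, contributes its $v$ translates.
\item If $m\ge12$, each filled request is an absorber for its unserved orbit by Corollary~\ref{cor:kit}. We take its translates and switch it on. If $m<12$, each filled request forms a class with its root, and we take the $v$ translates of this class.
\item Each kept absorber of the first stage contributes its translates. It is switched on exactly when its root orbit was not used in the third stage.
\end{enumerate}
An orbit in $R\setminus X$ is covered by its kept object. An orbit in $X$ is covered either by one pending slot or by its absorber. Every other aperiodic orbit is either matched or unserved. So w.o.p.\ these classes partition all $k$-sets if $m\ge12$, and all aperiodic $k$-sets if $m<12$.

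To find the class of $S$, list the objects, slots and requests that involve its orbit, and determine which one covers it. Then compute the fillings of the other slots of that outline or request. The three stages call each other to bounded depth, with polynomially many calls at each level. The only further recursion is bounded by Lemma~\ref{lem:match}. Hence a polynomial time limit is w.o.p.\ never reached, and Lemma~\ref{lem:key} provides the key.

It remains to cover the periodic sets when $m<12$. The sets with orbit size $e$ are the periodic extensions of the aperiodic $(ae/m)$-subsets of $\mathbb Z_e$, and classes extend to classes. The construction above applies to $\mathbb Z_e$ once $e$ exceeds an absolute constant. Let $e_0$ be the least common multiple of the orbit sizes below this constant. The sets whose orbit size divides $e_0$ are the extensions of all $(ae_0/m)$-subsets of $\mathbb Z_{e_0}$. Baranyai's theorem resolves these in constant time.

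For every other orbit size $e$, use a separate key. If $e\le\log v$, verify the key exhaustively and redraw it up to $v$ times. If $e>\log v$, it fails with probability $2^{-\Omega(\log^2v)}$. The total failure probability is at most $1/v$.
\end{IEEEproof}

\subsection{Consequences}
A \emph{decomposition} of SS \cite{NPL} is an $\epsilon$-LDP mechanism with shared randomness $U$ and message $Y$, such that an injective function of $Y$ depending on $U$ has the distribution of the SS report. Its communication cost $C$ is the average over $U$ of the logarithm of the number of possible messages.

\begin{corollary}
Let $e^\epsilon+1\le v/(2C_0\log v)$. After a setup that succeeds with probability at least $1-1/v$, the Baranyai resolution of the optimal SS runs in time $v^{O(1)}$ per client. It attains the optimal PUT with $C=\log(v/\gcd(v,k^*))$ and
\begin{equation}\label{eq:tight}
H(U)+C=\log\binom v{k^*}.
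\end{equation}
No decomposition of this SS has a smaller value of $H(U)+C$.
\end{corollary}
\begin{IEEEproof}
The hypothesis gives $\min\{k^*,v-k^*\}\ge C_0\log v$. Let $U$ be the class of a uniformly random $k^*$-set and use \eqref{eq:mech}. All classes have size $m$, so $U$ is uniform, the recovered report has the SS distribution, and \eqref{eq:tight} holds. For the converse, let the client's data be uniform. The report is then uniform, and its entropy is at most $H(U)+H(Y|U)\le H(U)+C$.
\end{IEEEproof}

\begin{remark}
The same PUT and communication cost can be obtained by sharing a uniformly random permutation of one fixed class. That scheme generally uses more shared randomness than \eqref{eq:tight}. The key is drawn once for all clients and is not counted in $H(U)$.
\end{remark}

\begin{corollary}
Let $k\mid v$ and $C_0\log v\le k<v$. There is a partition of the $k$-subsets of $[1:v]$ into $\binom{v-1}{k-1}$ perfect matchings with the following property. The map from a set to the index of its matching, and the map from an index to its matching, have circuits of size $v^{O(1)}$. These circuits can be generated in randomized polynomial time.
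\end{corollary}
\begin{IEEEproof}
Here $a=1$, so each class has exactly one member that contains the point $1$. Index the class by the lexicographic rank of this member. Ranking and unranking take polynomial time.
\end{IEEEproof}

For fixed $v/k$, these are the circuits postulated in \cite[Assumption 4.18]{BFHRS}, with a randomized procedure for producing them.

\section{Conclusion}\label{sec:conc}
We showed that a Baranyai resolution can be described by a key of polynomial length and evaluated in polynomial time whenever $k$ and $v-k$ are at least $C_0\log v$. In this range, the resolution of SS with the least communication no longer requires a computation over all subsets.

The result has three limitations. First, the setup is randomized, and we do not know how to choose or verify a key deterministically in polynomial time. Second, when $k$ grows but stays below $C_0\log v$, a pair of sets has too few options for our argument, and the bound remains $v^{O(k)}$. Third, the exponent is very large, so a practical implementation will need a more economical construction.

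\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:match}]
Let $t_0=\ln(8/\zeta)$, $Q=\lceil e^{8t_0}\rceil$ and $T=e^{3t_0}$. Give an edge $F$ of weight $\omega_F$ an independent Poisson process of arrivals on $[0,t_0]$, with intensity $\omega_Fe^{(|F|-1)t}$. The mean number of arrivals at a vertex is at most $T$. The greedy matching accepts an arrival if all its vertices are still uncovered.

The procedure $\Free(A,t)$ scans, in time order, the arrivals $(F,t')$ with $t'<t$ that meet the vertex set $A$. For each one it calls $\Free(F\setminus A,t')$, and it returns false as soon as such a call returns true. Otherwise it returns true. By induction on time, it returns true exactly when $A$ is uncovered before time $t$.

Our matching consists of the edges $F$ for which $\Free(F,t)$ returns true within $Q$ calls, where $t$ is the first arrival time of $F$. It is contained in the greedy matching and has the first property.

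\emph{The tree process.} Consider first an ideal process in which every arrival at a vertex $u$ leads to fresh independent copies of its other vertices. Normalize the weights at $u$ to have sum $1$, and denote them by $\bar\omega_F$. Times decrease along the recursion, so the explored tree is almost surely finite. The probability $p_u(t)$ that $u$ is uncovered before $t$ satisfies $p_u(0)=1$ and
\begin{equation}
p_u'(t)=-p_u(t)\sum_{F\ni u}\bar\omega_Fe^{(|F|-1)t}\prod_{u'\in F\setminus u}p_{u'}(t).
\end{equation}
The unique solution is $p_u(t)=e^{-t}$ for all $u$.

Let $f_A(t)$ be the expected number of calls in $\Free(A,t)$, and let $G(t)=\max_{|A|\le4}e^{|A|t}f_A(t)$. The scan reaches time $t'$ with probability $e^{-|A|t'}$. Therefore
\begin{equation}
G(t)\le e^{4t}+4\int_0^te^{4(t-t')}G(t')\,dt',
\end{equation}
and Gr\"onwall's inequality gives $G(t)\le e^{8t}$.

An \emph{exploration} from $u$ runs $\Free(F,t)$ for all arrivals at $u$, and stops after $Q$ calls in total. It succeeds if one of these tests returns true. Without the limit, its expected number of calls is at most $\int_0^{t_0}e^{-t}G(t)\,dt\le e^{7t_0}$. In the tree process, it thus fails with probability at most $2e^{-t_0}=\zeta/4$.

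\emph{Coupling.} Let $\mu$ be the given measure and $s=v^2$. Draw $s$ vertices independently from $\mu$, counting the missing mass as a success. Explore them in turn in the actual process. The arrivals at a vertex are exposed when it is first inspected. There are at most $5sQ$ inspections, so the number of exposed arrivals is dominated by a Poisson variable of mean $5sQT$. It exceeds $N=100sQT$ with probability at most $2^{-N}\le(\zeta/2)^s$.

Call a vertex \emph{seen} if it has been drawn or lies in an exposed arrival. Abort an exploration if its starting vertex was seen earlier. Also abort it if a newly exposed arrival contains a seen vertex other than the one being inspected, or if two newly exposed arrivals share a second vertex. Until an abort, the only earlier exposed arrival at an inspected vertex is the one that led to it.

At each inspection, the edges exposed earlier have total weight at most $5sQ\eta$. So the new arrivals can be coupled with those of the tree process with error $O(sQT\eta)$. While at most $N$ arrivals have been exposed, the codegree bound shows that an inspection causes an abort with probability $O(NT\eta+T^2\eta)$. The starting vertex was seen with probability $O(N\eta)$. Over one exploration these errors sum to $O(QNT\eta)$, which is at most $\zeta/4$ when $C_1$ is large.

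Hence, given the past, an exploration fails without the count exceeding $N$ with probability at most $\zeta/2$. A successful exploration shows that its vertex is covered. If $L$ is the set of uncovered vertices, we obtain
\begin{equation}
\mathbb E\,\mu(L)^s\le2(\zeta/2)^s\le\zeta^s .
\end{equation}
By Markov's inequality, $\Pr(\mu(L)>2\zeta)\le2^{-v^2}$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{YB18} M. Ye and A. Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 8, pp. 5662--5676, 2018.
\bibitem{YB19} M. Ye and A. Barg, ``Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$,'' \emph{Electron. J. Statist.}, vol. 13, 2019.
\bibitem{PNL} H.-Y. Park, S.-H. Nam, and S.-H. Lee, ``Exactly optimal and communication-efficient private estimation via block designs,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 5, pp. 123--134, 2024.
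\bibitem{Pan} M. Pan, ``Strict optimality of frequency and distribution estimation under local differential privacy,'' arXiv:2603.11523.
\bibitem{Shah} A. Shah, W.-N. Chen, J. Ball\'e, P. Kairouz, and L. Theis, ``Optimal compression of locally differentially private mechanisms,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{NPL} S.-H. Nam, H.-Y. Park, and S.-H. Lee, ``Achieving the exactly optimal privacy-utility trade-off with low communication cost via shared randomness,'' arXiv:2307.03962.
\bibitem{NTL} S.-H. Nam, V. Y. F. Tan, and S.-H. Lee, ``Optimal private discrete distribution estimation with one-bit communication,'' arXiv:2310.11005.
\bibitem{Bar} Zs. Baranyai, ``On the factorization of the complete uniform hypergraph,'' in \emph{Infinite and Finite Sets}, Colloq. Math. Soc. J\'anos Bolyai, vol. 10, 1975, pp. 91--108.
\bibitem{Pel} R. Peltesohn, ``Das Turnierproblem f\"ur Spiele zu je dreien,'' Ph.D. dissertation, Berlin, 1936.
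\bibitem{Beth} T. Beth, ``Algebraische Aufl\"osungsalgorithmen f\"ur einige unendliche Familien von 3-Designs,'' \emph{Le Matematiche}, vol. 29, 1974.
\bibitem{Chee} Y. M. Chee, T. Etzion, H. M. Kiah, A. Vardy, and C. Wang, ``Explicit Baranyai partitions for quadruples, Part I: Quadrupling constructions,'' arXiv:2007.11626.
\bibitem{Orbit} ``Efficient Baranyai partitions via orbit lifting,'' arXiv:2612.43140.
\bibitem{BFHRS} R. Bourneuf, L. Folwarczn\'y, P. Hub\'a\v cek, A. Rosen, and N. I. Schwartzbach, ``PPP-completeness and extremal combinatorics,'' arXiv:2209.04827.
\bibitem{Woz} J. M. Wozencraft and B. Reiffen, \emph{Sequential Decoding}. MIT Press, 1961.
\bibitem{RRS} V. R\"odl, A. Ruci\'nski, and E. Szemer\'edi, ``A Dirac-type theorem for 3-uniform hypergraphs,'' \emph{Combin. Probab. Comput.}, vol. 15, 2006.
\bibitem{Kee} P. Keevash, ``The existence of designs,'' arXiv:1401.3665.
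\bibitem{GKLO} S. Glock, D. K\"uhn, A. Lo, and D. Osthus, ``The existence of designs via iterative absorption: Hypergraph $F$-designs for arbitrary $F$,'' \emph{Mem. Amer. Math. Soc.}, vol. 284, 2023.
\bibitem{DP} M. Delcourt and L. Postle, ``Refined absorption: A new proof of the existence conjecture,'' preprint, 2024.
\bibitem{GJ} J. E. Graver and W. B. Jurkat, ``The module structure of integral designs,'' \emph{J. Combin. Theory Ser. A}, vol. 15, 1973.
\bibitem{DKP} M. Delcourt, T. Kelly, and L. Postle, ``A short proof of the existence of $K_q^r$ absorbers,'' preprint, 2024.
\bibitem{Spe} J. Spencer, ``Asymptotic packing via a branching process,'' \emph{Random Struct. Algorithms}, vol. 7, 1995.
\bibitem{NO} H. N. Nguyen and K. Onak, ``Constant-time approximation algorithms via local improvements,'' in \emph{Proc. FOCS}, 2008.
\bibitem{YYI} Y. Yoshida, M. Yamamoto, and H. Ito, ``An improved constant-time approximation algorithm for maximum matchings,'' in \emph{Proc. STOC}, 2009.
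\bibitem{ARVX} N. Alon, R. Rubinfeld, S. Vardi, and N. Xie, ``Space-efficient local computation algorithms,'' in \emph{Proc. SODA}, 2012.
\end{thebibliography}

\end{document}
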